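\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{*}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Does a Larger Wasserstein Radius Diversify a Portfolio? Sharp Rebound Factors for Expectiles and Other Law-Invariant Coherent Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The radius of a Wasserstein ambiguity set is commonly treated as a diversification parameter. We show that increasing it can concentrate the optimal portfolio, and we determine by how much. The setting is a finite law-invariant coherent risk measure, a long-only portfolio, and a ball with unrestricted support and no binding return target. Under the $\ell_1$ ground metric, the sharp factor by which the largest of $n$ optimal weights can grow is $\min\{n,\El\}$, where $\El$ is the maximal elasticity of the robustness premium.

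For the mean--expectile objective with level $\tau$ and trade-off weight $\lambda$, we obtain $\El=1+\lambda(2\tau-1)/(1-\tau)$ for balls of order one, and an explicit value below two for balls of order two. Among law-invariant coherent risk measures finite on $L^1$, only the spectral ones diversify monotonically at every order. For the order-one mean--expectile model, a system of linear inequalities characterizes the possible finite paths of the largest weight, up to arbitrarily small error and with the number of assets free. We also bound the number of rebounds across a given band, sharply for this model. In a two-asset example, a growing radius takes the optimum from equal weights to a single asset and back.
\end{abstract}

\begin{keyword}
Portfolio optimization \sep Expectile risk measure \sep Distributionally robust optimization \sep Wasserstein metric \sep Comparative statics
\end{keyword}
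\end{frontmatter}

\section{Introduction}\label{sec:intro}

\citet{ppw} gave naive diversification a rational basis: as a Wasserstein ball around the reference distribution grows, the robust portfolio approaches equal weights. Their argument, like that of \citet{wozabal}, uses a constant-norm condition on the subgradients of the risk measure. Under this condition the worst-case risk is the nominal risk plus a fixed multiple of $\rho\dnorm{x}$, where $\rho$ is the radius and $\dnorm{x}$ is the dual norm of the allocation. Adding the optimality inequalities at two radii then shows that the optimal $\dnorm{x}$ never increases with $\rho$.

The same additive form is known for mean--CVaR portfolios \citep{mek}, for spectral risk measures \citep{lmww}, and for further criteria \citep{wlm}. \citet{hlm} study when exact one-dimensional and regularized reductions exist. Recent work treats distortion riskmetrics \citep{lww} and the regularizing effect of the radius on their optimal portfolios \citep{ll}.

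Expectiles behave differently. \citet{hcm} computed their scalar worst case. \citet{ym} developed a mean--expectile portfolio model and made two observations about it. The marginal price of robustness depends on the allocation, and reaches its maximum at a decision-dependent critical radius. Under the $\ell_1$ ground metric, that price is charged on the largest portfolio weight. They discuss the resulting diversification at large radii.

These observations raise a question about all other radii. If the investor can change the price of concentration by changing the portfolio, does more ambiguity still produce more diversification, and how badly can this fail? Reversed comparative statics are known in another setting: \citet{gollier} showed that greater smooth ambiguity aversion can raise the demand for an ambiguous asset. We know of no earlier bound on such reversals under Wasserstein ambiguity.

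Throughout, the risk measure is finite, law invariant and coherent. Portfolios are long-only, the support is unrestricted, and no return target cuts the ball. We call an increase of the optimal $\dnorm{x}$ a \emph{rebound}.

\paragraph{Contributions}
\begin{enumerate}
\item We bound every rebound by the maximal elasticity $\El$ of the robustness premium, for every finite order and every ground norm. Under the $\ell_1$ ground metric with $n$ assets, the sharp factor is $\min\{n,\El\}$ for each risk measure (Theorem~\ref{thm:rebound}).
\item We compute $\El$ for mean--expectile objectives at orders one and two, and for expectiles at every finite order (Proposition~\ref{prop:constants}).
\item We show that the additive form used in earlier work is necessary for monotone diversification. For risk measures finite on $L^1$, we determine which sets of orders in $(1,\infty)$ force the measure to be spectral (Proposition~\ref{prop:monotone}).
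\item For the order-one mean--expectile model under the $\ell_1$ ground metric, we characterize the finite paths that the largest weight can approximate when the number of assets is free (Theorem~\ref{thm:paths}). The number of rebounds across a band obeys a sharp bound, while the sum of all increases obeys none (Proposition~\ref{prop:osc}).
\end{enumerate}

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:rebound} gives the main bound. Section~\ref{sec:properties} contains the structural results, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusions} the conclusions. Proofs are collected in \ref{app}.

\section{Model construction}\label{sec:model}

\subsection{Notations and definitions}

We work on a standard atomless probability space. Fix $p\in[1,\infty)$, with conjugate exponent $p'$. Let $R:L^p\to\mathbb{R}$ be a law-invariant coherent risk measure of losses. The dual and Kusuoka representations \citep{kusuoka,shapiro} state that
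\[
R(L)=\max_{Z\in\mathcal{Q}}\E[ZL]=\max_{\sigma\in\mathcal{S}}\int_0^1\sigma(u)F_L^{-1}(u)\,du .
\]
Here $\mathcal{Q}$ is a set of probability densities, bounded in $L^{p'}$ and closed under equality in law, and $\mathcal{S}$ consists of their quantile functions. The measure is \emph{spectral} if a single $\sigma$ suffices. The Lipschitz constant of $R$ is
\[
M_p:=\sup_{Z\in\mathcal{Q}}\norm{Z}_{p'}\in[1,\infty).
\]

For $\tau\in(\frac12,1)$ put $\kappa=(2\tau-1)/(1-\tau)$ and $\theta=1+\kappa$. The expectile $e_\tau(L)$ is the unique solution $q$ of
\begin{equation}\label{eq:expectile}
q=\E L+\kappa\,\E(L-q)^+ .
\end{equation}
It is coherent \citep{bellini}, and hence so is the mean--expectile objective
\[
R_{\lambda,\tau}(L):=(1-\lambda)\E L+\lambda e_\tau(L),\qquad \lambda\in(0,1].
\]
We write $c:=1+\lambda\kappa$.

\subsection{The robust allocation problem}

Let $\X=\{x\in\mathbb{R}^n:x\ge0,\ \mathbf{1}^\top x=1\}$. The return vector $\xi$ has a reference law $\hat F$ with finite $p$th moment, and the loss is $L_x=-\xi^\top x$. An \emph{empirical} law is one that gives equal mass to finitely many observations. Let $W_p$ be the Wasserstein distance on $\mathbb{R}^n$ for a ground norm $\norm{\cdot}$, and define
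\begin{equation}\label{eq:model}
V(x,\rho):=\sup_{W_p(F,\hat F)\le\rho}R^F(L_x),\qquad v(\rho):=\min_{x\in\X}V(x,\rho).
\end{equation}
The superscript indicates that returns have law $F$. We call $\dnorm{x}$ the \emph{concentration} of $x$. Under the $\ell_1$ ground metric it is the largest weight. Its subdifferential is
\[
\partial\dnorm{x}=\{g:\norm{g}\le1,\ g^\top x=\dnorm{x}\}.
\]

\begin{remark}[Relation to the multi-period model]\label{rem:target}
The model of \citet{ym} separates across periods. Its period problem is \eqref{eq:model} with $p=1$ and $R=R_{\lambda,\tau}$ whenever the return target is low enough to exclude no law in the ball. Each of our constructions uses a bounded range of radii, so the order-one mean--expectile examples occur in that model as well. We claim no upper bound for a binding target.
\end{remark}

\subsection{The elasticity of the robustness premium}

For $\eps\ge0$, interchanging two suprema and using the Hardy--Littlewood inequality gives
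\begin{equation}\label{eq:G}
G(L,\eps):=\sup_{\norm{U}_p\le\eps}R(L+U)
=\sup_{Z\in\mathcal{Q}}\bigl\{\E[ZL]+\eps\norm{Z}_{p'}\bigr\}
=\sup_{\sigma\in\mathcal{S}}\Bigl\{\int_0^1\sigma F_L^{-1}+\eps\norm{\sigma}_{p'}\Bigr\}.
\end{equation}
Any subset of $\mathcal{Q}$ or $\mathcal{S}$ that represents $R$ may be used here. This interchange is known; see \citet{hcm} for expectiles and \citet{righi} for convex risk measures.

By \eqref{eq:G}, $G$ is jointly convex and positively homogeneous. It is increasing and $M_p$-Lipschitz in $\eps$. In $L$ it is law invariant, cash additive, $M_p$-Lipschitz, and non-decreasing in convex order. In particular,
\begin{equation}\label{eq:sandwich}
\E L+M_p\eps=G(\E L,\eps)\le G(L,\eps)\le R(L)+M_p\eps .
\end{equation}
The next reduction is also known \citep[Proposition~1]{wlm}; its short proof is included for completeness.

\begin{lemma}[Scalar reduction]\label{lem:scalar}
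For $x\in\X$ and $\rho\ge0$, we have $V(x,\rho)=G(L_x,\rho\dnorm{x})$. Hence $V$ is continuous, and convex in $x$.
\end{lemma}

\begin{definition}[Premium and elasticity]
The \emph{robustness premium} of $L$ is $\pi_L(\eps):=G(L,\eps)-R(L)$. With $\pi_L'$ denoting the right derivative, set
\[
\El(L):=\sup_{\eps>0}\frac{\eps\,\pi_L'(\eps)}{\pi_L(\eps)},\qquad
\El_p(R):=\sup_{L\in L^p}\El(L).
\]
\end{definition}

The premium is convex, vanishes at zero, and satisfies $\pi_L(\eps)\ge\eps$ and $\pi_L'\le M_p$. Thus $1\le\El_p(R)\le M_p$. The number $\El_p(R)$ depends on neither the market nor the ground norm.

\section{The sharp rebound factor}\label{sec:rebound}

The upper bound comes from a supporting hyperplane to $G$. The lower bound comes from a market designed on a subspace, to which the investor is then confined by independent noise.

\subsection{Supporting prices}

We call $z\in[1,M_p]$ a \emph{price} at radius $\rho$ if
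\begin{equation}\label{eq:price}
G(L_y,\eps)\ge v(\rho)+z\bigl(\eps-\rho\dnorm{y}\bigr)\qquad\text{for all }y\in\X,\ \eps\ge0 .
\end{equation}

\begin{lemma}[Supporting prices]\label{lem:price}
\begin{enumerate}
\item[(i)] If $x$ is optimal at $\rho$, there are $z\in[1,M_p]$ and $g\in\partial\dnorm{x}$ such that
\begin{equation}\label{eq:support}
G(L_y,\eps)\ge v(\rho)+z(\eps-\rho\,g^\top y)\qquad\text{for all }y\in\X,\ \eps\ge0 .
\end{equation}
In particular, a price exists at every radius.
\item[(ii)] Let $\rho_1<\rho_2$. If $z_i$ is any price and $w_i$ any optimal concentration at $\rho_i$, then
\begin{equation}\label{eq:secant}
z_1w_2\le\frac{v(\rho_2)-v(\rho_1)}{\rho_2-\rho_1}\le z_2w_1 .
\end{equation}
\end{enumerate}
\end{lemma}

By \eqref{eq:secant}, concentration divided by price is non-increasing. A rebound therefore requires a rising price.

\subsection{Confinement to a subspace}

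\begin{lemma}[Confinement]\label{lem:confine}
Suppose $R$ is not the expectation. Let $S$ be a linear subspace, and suppose that $V(\cdot,\rho_j)$ has a unique minimizer $x_j$ on $S\cap\X$ for $j=1,\dots,K$. For every $\delta>0$ there is an empirical reference law with the following property: at all radii sufficiently close to $\rho_j$, every optimizer over $\X$ is within $\delta$ of $x_j$. If $\xi$ is Gaussian, a Gaussian law may be used instead.
\end{lemma}

\subsection{The rebound theorem}

\begin{theorem}[Sharp rebound factor]\label{thm:rebound}
Fix $p$, $R$ and the ground norm.
\begin{enumerate}
\item[(i)] Let $x_1,x_2$ be optimal at radii $0\le\rho_1<\rho_2$. For some $g\in\partial\dnorm{x_2}$,
\[
\dnorm{x_2}\le\El(L_{x_2})\,g^\top x_1\le\El_p(R)\,\dnorm{x_1}.
\]
\item[(ii)] Conversely, let $a,b\in\X$ and $g\in\partial\dnorm{b}$ satisfy
\[
g^\top a<\dnorm{b}<\El_p(R)\,g^\top a .
\]
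For every $\delta>0$ there are an empirical law and radii $0<\rho_1<\rho_2$ such that all optimizers at $\rho_1$ are within $\delta$ of $a$, and all optimizers at $\rho_2$ are within $\delta$ of $b$.
\item[(iii)] Under the $\ell_1$ ground metric, the supremum of $\norm{x_2}_\infty/\norm{x_1}_\infty$ over empirical laws, radii $\rho_1<\rho_2$ and corresponding optimizers equals $\min\{n,\El_p(R)\}$.
\end{enumerate}
\end{theorem}

Part~(ii) controls all optimizers, so the effect does not depend on how ties are broken. Under the $\ell_1$ ground metric, an increase in ambiguity can move the investor from nearly equal weights to nearly any portfolio whose largest weight is below $\El_p(R)/n$.

\begin{remark}[Gaussian markets]
The quantity $\El(L)$ is unchanged by increasing affine maps of $L$, and equals one for constants. The construction for part~(ii) is Gaussian if it starts from a Gaussian loss. The sharp factor in part~(iii) over Gaussian reference laws is therefore $\min\{n,\El(N)\}$, with $N$ standard normal.
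\end{remark}

\section{Structural properties}\label{sec:properties}

We first evaluate the factor for expectiles.

\begin{proposition}[Rebound factors of expectiles]\label{prop:constants}
Let $\tau\in(\frac12,1)$ and $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] $\El_1(R_{\lambda,\tau})=M_1=c=1+\lambda\kappa$.
\item[(ii)] $\El_2(R_{\lambda,\tau})=2M_2/(1+M_2)<2$, where $M_2=\sqrt{1+\lambda^2\kappa^2/(4\theta)}$.
\item[(iii)] For $1<p<\infty$, put $u_+=(\theta^{p'}-\theta)/(\theta^{p'}-1)$ and $u_-=u_+/\theta$. Then
\[
\El_p(e_\tau)=\max_{u\in\{u_-,u_+\}}\Bigl(\sqrt{u/p}+\sqrt{(1-u)/p'}\Bigr)^{-2}.
\]
This is less than $\max\{p,p'\}$ and tends to it as $\tau\uparrow1$.
\end{enumerate}
\end{proposition}

The constant in part~(i) is the effective robustification coefficient that \citet{ym} use to match radii across models. It is approached by two-point losses at their critical radius, and it diverges as $\tau\uparrow1$. By part~(iii), order two is the finite order with the best guarantee for expectiles uniformly in $\tau$.

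We say that $R$ is \emph{diversifying at order $p$} if no rebound occurs for any $n$, ground norm or reference law.

\begin{proposition}[Monotone diversification]\label{prop:monotone}
\begin{enumerate}
\item[(i)] $R$ is diversifying at order $p$ if and only if
\begin{equation}\label{eq:additive}
G(L,\eps)=R(L)+M_p\eps\qquad\text{for all }L\in L^p,\ \eps\ge0 .
\end{equation}
If \eqref{eq:additive} fails, a rebound occurs with two assets, the $\ell_1$ ground metric and an empirical law.
\item[(ii)] Let $P\subset(1,\infty)$ be non-empty, and consider law-invariant coherent risk measures finite on $L^1$. Those diversifying at every order in $P$ are exactly the spectral ones if and only if
\[
\sum_{p\in P}\Bigl(1-\frac1p\Bigr)=\infty .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
A version of the preprint \citet[Theorem~2(iii)]{righi} states that the premium is always linear in $\eps$, which would exclude rebounds. That statement fails for expectiles, as \citet[Proposition~1]{ym} and equation \eqref{eq:twopoint} below show.
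\end{remark}

We next consider more than two radii. In the following definition and theorem, $p=1$, $R=R_{\lambda,\tau}$ and the ground metric is $\ell_1$.

\begin{definition}[Attainable path]
Fix $0\le\rho_1<\dots<\rho_K$. A sequence $w_1,\dots,w_K\in(0,1]$ is \emph{attainable} if, for every $\delta>0$, there are a number of assets and an empirical law such that every optimizer at $\rho_j$ has largest weight within $\delta$ of $w_j$, for each $j$.
\end{definition}

\begin{theorem}[Paths of the largest weight]\label{thm:paths}
The sequence $w_1,\dots,w_K$ is attainable if and only if there are $v_j\in\mathbb{R}$ and $z_j\in[1,c]$ with
\begin{equation}\label{eq:afriat}
z_iw_j\le\frac{v_j-v_i}{\rho_j-\rho_i}\le z_jw_i\qquad\text{for all }i<j .
\end{equation}
\end{theorem}

System \eqref{eq:afriat} has the form of the revealed-preference inequalities of \citet{afriat}, with bounded multipliers. By Lemma~\ref{lem:price}, it is necessary for every risk measure and order with $M_p\le c$. The order-one mean--expectile model can therefore approximate the largest-weight path of any such model under the $\ell_1$ ground metric.

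For $0<\underline w<\overline w$, we say that there are $J$ \emph{upcrossings} of $[\underline w,\overline w]$ if there are radii $\rho_1<\dots<\rho_{2J}$ with optimal concentrations at most $\underline w$ at odd indices and at least $\overline w$ at even indices.

\begin{proposition}[Repeated rebounds]\label{prop:osc}
\begin{enumerate}
\item[(i)] For any $p$, $R$, ground norm and reference law, $J$ upcrossings of $[\underline w,\overline w]$ imply
\[
(\overline w/\underline w)^J\le M_p .
\]
\item[(ii)] In the setting of Theorem~\ref{thm:paths}, if $\overline w<1$ and $(\overline w/\underline w)^J<c=M_1$, then some empirical law has $J$ upcrossings.
\item[(iii)] In the same setting, $\sum_j(w_{j+1}-w_j)^+$ is unbounded over attainable sequences with radii in $[0,1]$ and values in $[\frac14,\frac34]$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:rebound} alone would allow infinitely many rebounds of full size. Part~(i) shows that rebounds across a fixed band share a single multiplicative budget.

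\section{Numerical illustration}\label{sec:example}

Table~\ref{tab:factors} evaluates Proposition~\ref{prop:constants} at the parameters of \citet{ym} and for the pure expectile. At their three trade-off weights, changing the order from one to two reduces the largest possible rebound from several hundred percent to less than four percent.

\begin{table}[htbp]
\centering
\caption{Rebound factors $\El_p$ at $\tau=0.95$.}
\label{tab:factors}
\begin{tabular}{@{}lcccc@{}}
\toprule
& $\lambda=0.10$ & $\lambda=0.15$ & $\lambda=0.20$ & $\lambda=1$\\
\midrule
Mean--expectile, $p=1$ & 2.8 & 3.7 & 4.6 & 19\\
Mean--expectile, $p=2$ & 1.010 & 1.023 & 1.039 & 1.393\\
Mean--CVaR, any $p$ & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

For an exact example, take $p=1$, the $\ell_1$ ground metric, $\tau=0.95$ and $\lambda=0.10$. There are two assets and two observed return vectors, $(0.103,-0.103)$ and $(-0.087,0.087)$. Write $x=(\frac{1+s}2,\frac{1-s}2)$ with $|s|\le1$. Formula \eqref{eq:twopoint} gives
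\[
V(x,\rho)=-0.008s+\max\bigl\{0.00855|s|+0.545\rho(1+|s|),\ 1.4\rho(1+|s|)\bigr\}.
\]
A negative $s$ is worse than $|s|$. For $s\ge0$, the slope in $s$ is $1.4\rho-0.008$ where $0.01s<\rho(1+s)$, and is positive where the inequality is reversed. The unique optimal weight of the first asset is therefore
\[
\begin{cases}
1/(2-200\rho), & 0\le\rho\le1/200,\\
1, & 1/200\le\rho<1/175,\\
1/2, & \rho>1/175.
\end{cases}
\]
At $\rho=0,\ 0.001,\ 0.005,\ 0.010$ the weights are $\frac12,\ \frac59,\ 1,\ \frac12$. Any return target below $-0.018$ is slack on this range.

The critical radius of \citet{ym} is here $0.01s/(1+s)$. Along the rising branch it equals $\rho$. The investor concentrates just enough to stay on the boundary of the degenerate region, beyond which the empirical tail term would start to count.

\section{Conclusions}\label{sec:conclusions}

For law-invariant coherent risk measures, the elasticity of the robustness premium gives the exact extent to which a larger radius can raise the largest weight under the $\ell_1$ ground metric. Monotone diversification in all markets is equivalent to an additive premium. Mean--expectile objectives lack this property, and the order of the ball largely decides the size of the failure.

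The sharpness statements concern constructed markets and do not indicate how often rebounds occur in observed returns. The path characterization lets the number of assets grow with the number of radii. Paths in a fixed dimension, restricted supports and binding return targets are not covered.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of results in Section~\ref{sec:model}}

\subsubsection{Lemma~\ref{lem:scalar}}
\begin{proof}
If $W_p(F,\hat F)\le\rho$, the two portfolio losses under an optimal coupling differ by at most $\rho\dnorm{x}$ in $L^p$. Law invariance of $G$ gives $V(x,\rho)\le G(L_x,\rho\dnorm{x})$. Conversely, let $\norm{U}_p\le\rho\dnorm{x}$ and $g\in\partial\dnorm{x}$. The return vector $\xi-Ug/\dnorm{x}$ has its law in the ball and produces the loss $L_x+U$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:rebound}}

\subsubsection{Lemma~\ref{lem:price}}
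\begin{proof}
(i) Let $\mathcal{K}\subset\mathbb{R}^n\times[1,M_p]$ be the closed convex hull of the points $(-\E[Z\xi],\norm{Z}_{p'})$, $Z\in\mathcal{Q}$. It is compact, and
\[
G(L_y,\eps)=\max_{(m,z)\in\mathcal{K}}\{m^\top y+z\eps\}.
\]
The function $m^\top y+\rho z\dnorm{y}$ is convex in $y$ and linear in $(m,z)$. By the minimax theorem, some $(m,z)\in\mathcal{K}$ makes its minimum over $\X$ equal to $v(\rho)$. Its value at $x$ is at most $V(x,\rho)=v(\rho)$, so $x$ attains this minimum.

The optimality condition gives $g\in\partial\dnorm{x}$ with
\[
(m+\rho zg)^\top y\ge(m+\rho zg)^\top x=v(\rho)\qquad\text{for all }y\in\X .
\]
Combining this with $G(L_y,\eps)\ge m^\top y+z\eps$ proves \eqref{eq:support}. Since $g^\top y\le\dnorm{y}$, the number $z$ is a price.

(ii) Apply \eqref{eq:price} at $\rho_1$ to an optimizer at $\rho_2$ of concentration $w_2$, with $\eps=\rho_2w_2$. This gives the left inequality. Exchanging the indices gives the right one.
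\end{proof}

\subsubsection{Lemma~\ref{lem:confine}}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $S^\perp$. By law invariance we may take a standard Gaussian vector $\eta$ independent of $\xi$. Let $V^k$ be the objective for the return vector $\xi+k\Pi\eta$. Then $V^k=V$ on $S\cap\X$, and $V^k\ge V$ on $\X$ by convex order.

Since $R$ is not the expectation, some $\sigma\in\mathcal{S}$ is non-constant. With $\Phi$ the standard normal distribution function,
\[
R(\eta_1)\ge\int_0^1\bigl(\sigma-\sigma(\tfrac12)\bigr)\Phi^{-1}>0 .
\]
Subadditivity gives
\[
V^k(y,\rho)\ge kR(\eta_1)\norm{\Pi y}_2-R(-L_y).
\]
If $y^k$ minimizes $V^k(\cdot,\rho_j)$, then $V(y^k,\rho_j)\le V^k(y^k,\rho_j)\le V(x_j,\rho_j)$. Hence $\Pi y^k\to0$, and every limit point of $(y^k)$ minimizes $V(\cdot,\rho_j)$ on $S\cap\X$. Thus $y^k\to x_j$.

Fix $k$ so large that, for each $j$, all minimizers are at distance less than $\delta$ from $x_j$. By compactness this persists under uniformly small changes of the objective. The Lipschitz properties of $G$ show that small changes of the radius, and $W_p$-small changes of the law, are of this kind. Empirical laws are $W_p$-dense, which proves the first claim. If $\xi$ is Gaussian, then so is $\xi+k\Pi\eta$.
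\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rebound}}
\begin{proof}
\emph{(i) The upper bound.} Take $z,g$ from Lemma~\ref{lem:price}(i) at $(x_2,\rho_2)$. Write $\pi=\pi_{L_{x_2}}$ and $\eps_i=\rho_i\dnorm{x_2}$. Setting $y=x_2$ in \eqref{eq:support} shows that $z$ is a subgradient of $\pi$ at $\eps_2$, so $z\le\pi'(\eps_2)$. Setting $y=x_1$ and using $\dnorm{x_1}\ge g^\top x_1$ gives
\[
V(x_2,\rho_1)\ge G(L_{x_1},\rho_1\dnorm{x_1})\ge V(x_2,\rho_2)-z(\rho_2-\rho_1)g^\top x_1 .
\]
By convexity, $\pi(\eps_1)\le(\rho_1/\rho_2)\pi(\eps_2)$. Therefore
\[
(1-\rho_1/\rho_2)\,\pi(\eps_2)\le\pi(\eps_2)-\pi(\eps_1)\le z(\rho_2-\rho_1)g^\top x_1 .
\]
It follows that $0<\pi(\eps_2)\le z\rho_2g^\top x_1$, and hence
\[
\dnorm{x_2}\le\frac{\eps_2z}{\pi(\eps_2)}\,g^\top x_1\le\El(L_{x_2})\,g^\top x_1\le\El_p(R)\dnorm{x_1}.
\]

\emph{(ii) The construction.} Put $\gamma=g^\top a>0$, $w=\dnorm{b}$ and $\Lambda=w/\gamma\in(1,\El_p(R))$. Choose $Y$ with $\El(Y)>\Lambda$, and write $\pi=\pi_Y$. We first find $z\in(0,M_p]$ and $\eps_0>0$ such that
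\begin{equation}\label{eq:exposed}
\eps_0\text{ is the unique maximizer of }z\eps-\pi(\eps)\text{ on }[0,\infty),\qquad z\eps_0>\Lambda\pi(\eps_0).
\end{equation}
Take $\eps^*$ and $z^*=\pi'(\eps^*)$ with $z^*\eps^*>\Lambda\pi(\eps^*)$. The function $z^*\eps-\pi(\eps)$ attains its maximum $m^*>0$ at $\eps^*$. Its smallest maximizer $\bar\eps$ is positive, and
\[
\frac{z^*\bar\eps}{\pi(\bar\eps)}=1+\frac{m^*}{\pi(\bar\eps)}\ge1+\frac{m^*}{\pi(\eps^*)}>\Lambda .
\]
For $z<z^*$ the maximizers of $z\eps-\pi(\eps)$ lie in $[0,\bar\eps]$, and they converge to $\bar\eps$ as $z\uparrow z^*$. They are unique for all but countably many $z$, because a convex function has at most countably many affine pieces. This yields \eqref{eq:exposed}.

Set $\rho_2=\eps_0/w$. Adding a constant to $Y$ leaves $\pi$ unchanged, so we may assume that $R(Y)=z\rho_2\gamma-\pi(\eps_0)$. This number is positive by \eqref{eq:exposed}. Moreover,
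\begin{equation}\label{eq:tangent}
G(Y,\eps)\ge z\eps-z\rho_2(w-\gamma),\qquad\text{with equality exactly at }\eps=\eps_0 .
\end{equation}
At $\eps_0$, the lower bound in \eqref{eq:sandwich} gives $\E Y\le-z\rho_2(w-\gamma)<0$. Hence $R(-Y)>0$ as well.

The portfolios $a$ and $b$ are distinct points of $\X$, so they are linearly independent. Choose $d$ with $d^\top a=0$ and $d^\top b=1$. Let $\xi=-Yd$ and $S=\operatorname{span}\{a,b\}$. The points of $S\cap\X$ have the form $y_s=a+s(b-a)$, and $L_{y_s}=sY$. Since $R(sY)>0$ for $s\ne0$, the unique minimizer on $S\cap\X$ at radius zero is $a$.

For $s>0$, homogeneity, \eqref{eq:tangent} and $\dnorm{y_s}\ge g^\top y_s=\gamma+s(w-\gamma)$ give
\[
V(y_s,\rho_2)=s\,G\bigl(Y,\rho_2\dnorm{y_s}/s\bigr)\ge z\rho_2\bigl(\dnorm{y_s}-s(w-\gamma)\bigr)\ge z\rho_2\gamma .
\]
Equality holds throughout exactly when $sw=\dnorm{y_s}=\gamma+s(w-\gamma)$, that is, when $s=1$. By convexity, $b$ is the unique minimizer on all of $S\cap\X$ at $\rho_2$.

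The expectation has elasticity one, so $R$ is not the expectation. Lemma~\ref{lem:confine} now gives the claim, with any sufficiently small $\rho_1>0$.

\emph{(iii) The largest weight.} The upper bound follows from (i) and $1/n\le\norm{x}_\infty\le1$. For $1<\Lambda<\min\{n,\El_p(R)\}$, apply (ii) with $a=\mathbf{1}/n$, a portfolio $b$ with $b_1=\norm{b}_\infty=\Lambda/n$, and $g=(1,0,\dots,0)^\top$. If the minimum equals one, take $\xi=0$, for which equal weights are optimal at all radii.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:properties}}

\subsubsection{Proof of Proposition~\ref{prop:constants}}
\begin{proof}
\emph{A one-parameter form.} We use the supremum representation of \citet{bellini}, as \citet{hcm} do, in a parametrization that makes it concave. For an event $A$ of probability $\alpha$, put
\[
t=\frac1{1+\kappa\alpha}\in[1/\theta,1],\qquad Z_A=t(1+\kappa1_A).
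\]
Equation \eqref{eq:expectile} gives $e_\tau(L)\ge\E[Z_AL]$, with equality for $A=\{L>e_\tau(L)\}$. By \eqref{eq:G},
\[
G(L,\eps)=\sup_{t\in[1/\theta,1]}\{h(t)+\eps\zeta(t)\},\qquad \zeta(t)=\norm{1-\lambda+\lambda Z_A}_{p'},
\]
where
\begin{align*}
h(t)&=(1-\lambda)\E L+\lambda t\Bigl(\E L+\kappa\int_{1-\alpha}^1F_L^{-1}\Bigr)\\
&=(1-\lambda)\E L+\lambda\inf_{y\in\mathbb{R}}\bigl\{t\,\E L+(1-t)y+\kappa t\,\E(L-y)^+\bigr\}.
\end{align*}
The second line is the formula of \citet{ru}. Thus $h$ is continuous and concave. It equals $\E L$ at both endpoints, and its maximum is $R_{\lambda,\tau}(L)$.

Suppose $L$ takes two values, the larger with probability $\alpha_0\in(0,1)$. The infimum over $y$ is then attained at one of these values, so $h$ is a minimum of two affine functions. It increases strictly up to $t_0=1/(1+\kappa\alpha_0)$ and decreases strictly afterwards.

\emph{Part (i).} For $p=1$ we have $\zeta(t)=1-\lambda+\lambda\theta t$ when $t<1$, and $\zeta(1)=1$. Hence $\El_1\le M_1=c$. For a two-point loss,
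\begin{equation}\label{eq:twopoint}
G(L,\eps)=\max\{R_{\lambda,\tau}(L)+z_0\eps,\ \E L+c\eps\},\qquad z_0=1-\lambda+\frac{\lambda\theta}{1+\kappa\alpha_0}.
\end{equation}
The two lines cross at a positive $\eps$, where the elasticity is $c/z_0$. As $\alpha_0$ ranges over $(0,1)$, $z_0$ ranges over $(1,c)$. This proves (i).

\emph{Parts (ii) and (iii).} In both cases an increasing affine change of variable $t\mapsto u$ maps $[1/\theta,1]$ onto an interval $[u_-,u_+]\subset(0,1)$ and makes $\zeta$ a constant multiple of $u^{1/p}(1-u)^{1/p'}$.

For (iii), put $C=(\theta^{p'}-1)/(\theta-1)$. Then $\zeta^{p'}=t^{p'-1}(C-(C-1)t)$, and we take $u=(C-1)t/C$. This gives the stated endpoints.

For (ii), $\zeta^2=1+\lambda^2(1-t)(\theta t-1)$ is a concave quadratic with maximum $1+\lambda^2\kappa^2/(4\theta)=M_2^2$. Sending its roots to $0$ and $1$ gives $\zeta=2M_2\sqrt{u(1-u)}$.

Regard $h$ and $\zeta$ as functions of $u$. The function $\zeta$ is strictly concave and equals one at $u_\pm$, so its maximizer $1/p$ lies in $(u_-,u_+)$. For $\eps>0$, let $u$ be the unique maximizer of $h+\eps\zeta$. Danskin's theorem gives $\pi_L'(\eps)=\zeta(u)$. Let $u_0$ maximize $h$. Concavity of $h$ and optimality of $u$ give $h(u)-h(u_0)\ge\eps\zeta'(u)(u_0-u)$. Consequently,
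\begin{equation}\label{eq:CS}
\frac{\pi_L(\eps)}{\eps\pi_L'(\eps)}\ge1+\frac{\zeta'(u)}{\zeta(u)}(u_0-u)
=\frac{u_0}{pu}+\frac{1-u_0}{p'(1-u)}\ge B(u_0)^2,
\end{equation}
where $B(u_0)=\sqrt{u_0/p}+\sqrt{(1-u_0)/p'}$ and the last step is the Cauchy--Schwarz inequality. Since $B$ is concave, $\El_p\le\max\{B(u_-)^{-2},B(u_+)^{-2}\}$.

For the reverse inequality, fix $u_0\in(u_-,u_+)$ with $u_0\ne1/p$, and take a two-point loss for which $h$ peaks at $u_0$. Put $u=\sqrt{u_0/p}/B(u_0)$. The odds $u/(1-u)$ are the geometric mean of the odds of $u_0$ and of $1/p$, so $u$ lies strictly between these points. Thus $h'(u)$ and $\zeta'(u)$ have opposite signs, and $u$ maximizes $h+\eps\zeta$ for $\eps=-h'(u)/\zeta'(u)>0$. The first inequality in \eqref{eq:CS} is an equality because $h$ is affine between $u_0$ and $u$. The second is an equality by the choice of $u$. Letting $u_0\to u_\pm$ shows that the upper bound is exact.

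In case (ii), $B(u_\pm)^2=\frac12+\sqrt{u_\pm(1-u_\pm)}=\frac12(1+1/M_2)$. In case (iii), $B^2>\min\{1/p,1/p'\}$ on $(0,1)$, while $u_-\to0$ and $u_+\to1$ as $\tau\uparrow1$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:monotone}}
\begin{proof}
(i) By Theorem~\ref{thm:rebound}, $R$ is diversifying exactly when $\El_p(R)=1$, and otherwise a two-asset example exists. Elasticity one means that $\pi_L(\eps)/\eps$ has zero right derivative, so that every $\pi_L$ is linear. By \eqref{eq:sandwich} its slope must be $M_p$.

(ii) We use two classical results. Mazur's theorem states that a continuous convex function on a separable Banach space has a unique subgradient on a dense set \citep{phelps}. The M\"untz--Sz\'asz theorem states that, for distinct exponents $s_i\ge1$, the functions $1,t^{s_1},t^{s_2},\dots$ span a dense subspace of $C[0,1]$ exactly when $\sum_i1/s_i=\infty$ \citep{be}. Note that $1-1/p=1/p'$. An uncountable $P$ contains a countable subset with divergent sum.

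Spectral measures satisfy \eqref{eq:additive} at every order by \eqref{eq:G}.

\emph{Divergent sum.} Let $R$ be finite on $L^1$ and satisfy \eqref{eq:additive} for every $p\in P$. All $\sigma\in\mathcal{S}$ are bounded by $M_1$, so the identity
\[
\sup_{\sigma\in\mathcal{S}}\Bigl\{\int_0^1\sigma F_L^{-1}+\norm{\sigma}_{p'}\Bigr\}=R(L)+M_p
\]
extends by continuity to all $L\in L^1$. Let $D\subset L^1$ be the dense set on which $R$ has a unique subgradient $Z_L$.

Fix $L\in D$ and $p\in P$. Along a maximizing sequence the two terms converge separately to $R(L)$ and $M_p$. By Helly's selection theorem, a subsequence converges boundedly almost everywhere to a non-decreasing $\sigma$. Then $\norm{\sigma}_{p'}=M_p$, and $\int\sigma F_X^{-1}\le R(X)$ for all $X\in L^1$, with equality at $X=L$.

Write $L=F_L^{-1}(U)$ with $U$ uniform. By the Hardy--Littlewood inequality, $\sigma(U)$ is a subgradient at $L$, so it equals $Z_L$. Hence $\norm{Z_L}_{p'}=M_p$ for all $L\in D$ and $p\in P$. By the M\"untz--Sz\'asz theorem these moments determine the law of $Z_L/M_1$. A single $\sigma$ therefore represents $R$ on $D$, and by continuity on $L^1$.

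\emph{Convergent sum.} The functions $1$, $t$ and $t^{p'}$, $p\in P$, do not span a dense subspace, so a non-zero signed measure on $[0,1]$ annihilates them. Its normalized positive and negative parts are distinct probability laws with the same positive mean and the same $p'$th moments. Dividing their quantile functions by this mean gives bounded spectra $\sigma_1\ne\sigma_2$ with $\norm{\sigma_1}_{p'}=\norm{\sigma_2}_{p'}$ for $p\in P$. Thus
\[
R(L):=\max_{i=1,2}\int_0^1\sigma_iF_L^{-1}
\]
satisfies \eqref{eq:additive} at every order in $P$.

The function $\Delta(t)=\int_t^1(\sigma_1-\sigma_2)$ takes both signs. Otherwise the two distinct laws would be comparable in convex order, and strict convexity of $t^{p'}$ would separate their moments. Choose $t_1,t_2$ with $\Delta(t_1)>0>\Delta(t_2)$. For a uniform $U$, the measure $R$ is strictly subadditive on the comonotone pair $1_{\{U>t_1\}}$, $1_{\{U>t_2\}}$. It is therefore not spectral.
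\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:paths}}
\begin{proof}
\emph{Necessity.} In each approximating market, Lemma~\ref{lem:price}(ii) gives a solution of \eqref{eq:afriat} for its optimal concentrations, since $M_1=c$. After normalizing $v_1=0$ these solutions are bounded. Let $\delta\to0$ along a convergent subsequence.

\emph{Passage to strict inequalities.} Suppose \eqref{eq:afriat} holds, so that $v_j$ is strictly increasing. For small $\eta>0$ put $\psi_j=1-j\eta$ and $\tilde w_j=\psi_jw_j$. Define $\tilde v_1=0$ and
\[
\tilde v_{j+1}-\tilde v_j=\tfrac12(\psi_j+\psi_{j+1})(v_{j+1}-v_j).
\]
For $i<j$ we have $\psi_j(v_j-v_i)<\tilde v_j-\tilde v_i<\psi_i(v_j-v_i)$. Hence $(\tilde w,\tilde v,z)$ satisfies \eqref{eq:afriat} strictly. Attainability passes to limits. We may therefore assume that all inequalities are strict, that $w_j<1$, and, after a small change, that $z_j\in(1,c)$.

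\emph{The market.} Put $z_0=\min_jz_j$. By \eqref{eq:twopoint}, a suitably scaled and shifted two-point variable $Y$ satisfies $G(Y,\eps)=\max_{z\in[z_0,c]}z(\eps-1)$. Consequently,
\begin{equation}\label{eq:block}
G(A+\Gamma Y,\eps)=A+\max_{z\in[z_0,c]}z(\eps-\Gamma)\qquad\text{for }A\in\mathbb{R},\ \Gamma\ge0 .
\end{equation}
Choose an integer $m\ge1/\min_jw_j$. Take one common asset and $K$ disjoint blocks of $m$ assets. Let $x_j$ place $w_j$ on the common asset and spread the rest equally over block $j$.

These portfolios are linearly independent, and their span $S$ meets $\X$ in their convex hull. On that hull no block weight exceeds $1/m$, so $\norm{\sum_it_ix_i}_\infty=\sum_it_iw_i$. By linear independence we can choose $\xi$ with $L_{x_i}=v_i+\rho_iw_iY$ for all $i$. For a convex combination, \eqref{eq:block} gives
\[
V\Bigl(\sum_it_ix_i,\rho_j\Bigr)=\max_{z\in[z_0,c]}\sum_it_i\bigl[v_i+zw_i(\rho_j-\rho_i)\bigr].
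\]
At $x_j$ this equals $v_j$. For $z=z_j$, every bracket with $i\ne j$ exceeds $v_j$, by the strict form of \eqref{eq:afriat}. Thus $x_j$ is the unique minimizer on $S\cap\X$ at $\rho_j$. Lemma~\ref{lem:confine} completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:osc}}
\begin{proof}
\emph{(i) The upcrossing bound.} Let $I(\rho)$ be the set of optimal concentrations. Since $V$ is continuous and convex in $x$, each $I(\rho)$ is a compact interval, $I$ has a closed graph, and $v$ is continuous. By \eqref{eq:price}, a limit of prices is a price at the limiting radius.

We first show that for each $k\le J$ there is $r_k\in[\rho_{2k-1},\rho_{2k})$ with $\underline w\in I(r_k)$. Suppose that $\min I(s_i)\le\underline w$ along a sequence $s_i\uparrow\rho_{2k}$ with $s_i<\rho_{2k}$. Along a subsequence, prices $z_i$ at $s_i$ converge to a price $z$ at $\rho_{2k}$. Then \eqref{eq:secant} gives $z_i\overline w\le z\underline w$, which is impossible in the limit.

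Hence $\min I(s)>\underline w$ for some $s\in(\rho_{2k-1},\rho_{2k})$. The closed sets $\{\min I\le\underline w\}$ and $\{\max I\ge\underline w\}$ cover $[\rho_{2k-1},s]$, and both meet it. By connectedness they have a common point in this interval, which serves as $r_k$.

Fix a price $z(\rho)$ at every radius. By \eqref{eq:secant}, the secant slope of $v$ on $[r_k,\rho_{2k}]$ is at least $z(r_k)\overline w$, and
\begin{equation}\label{eq:peak}
z(\rho_{2k})\,\underline w\ge z(r_k)\,\overline w .
\end{equation}
For $k<J$, the secant slope on $[\rho_{2k},r_{k+1}]$ is at least $z(\rho_{2k})\underline w$, and so also at least $z(r_k)\overline w$. The slope on $[r_k,r_{k+1}]$ is a weighted average of these two slopes, and it is at most $z(r_{k+1})\underline w$. Therefore $z(r_{k+1})\ge(\overline w/\underline w)z(r_k)$. Together with \eqref{eq:peak} for $k=J$, this gives
\[
M_p\ge z(\rho_{2J})\ge(\overline w/\underline w)^Jz(r_1)\ge(\overline w/\underline w)^J .
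\]

\emph{(ii) Sharpness.} Choose $0<w_-<\underline w$ and $\overline w<w_+\le1$ such that $k=w_+/w_-$ satisfies $k^J<c$. Choose $\eta>1$ with $\eta^{2J}k^J\le c$. For $j=1,\dots,2J$, let $w_j=w_-$ for odd $j$ and $w_j=w_+$ for even $j$, and put $z_j=\eta^jk^{\lfloor j/2\rfloor}\in[1,c]$. For each $j\ge2$ there is $s_j$ with
\[
z_iw_j\le z_{j-1}w_j<s_j<z_jw_-\le z_jw_i\qquad\text{for all }i<j .
\]
Start from $\rho_1=1$ and $v_1=0$, and set $v_j=v_{j-1}+s_j(\rho_j-\rho_{j-1})$. With the earlier radii fixed, every slope $(v_j-v_i)/(\rho_j-\rho_i)$ tends to $s_j$ as $\rho_j\to\infty$. Choosing the radii successively large gives \eqref{eq:afriat}, and Theorem~\ref{thm:paths} applies.

\emph{(iii) Unbounded cumulative increase.} The function $f(\rho)=\sum_{k\ge1}2^{-k}\cos(2^k\rho)$ has a finite derivative nowhere \citep{hardy}. It is bounded, so its positive variation on $[0,1]$ is infinite.

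Let $[s,t]\subset[0,1]$ have length $\ell$, and let $\langle\cdot\rangle$ denote averaging over it. Termwise estimates give an absolute constant $C$ such that
\begin{gather*}
\operatorname*{osc}_{[s,t]}f\le\sum_k\min\{2^{1-k},\ell\}\le C\sqrt\ell,\\
\Bigl|\langle f\rangle-\frac{f(s)+f(t)}2\Bigr|\le\sum_k\min\{2^{1-k},2^k\ell^2\}\le C\ell .
\end{gather*}
Put $y=1+\eta f$ with $0<\eta\le\frac12$, so that $\frac12\le y\le\frac32$. The identity
\[
\langle y^2\rangle-y(s)y(t)=\bigl(\langle y^2\rangle-\langle y\rangle^2\bigr)
+\Bigl(\langle y\rangle^2-\frac{(y(s)+y(t))^2}4\Bigr)+\frac{(y(s)-y(t))^2}4
\]
shows that $|\langle y^2\rangle-y(s)y(t)|\le C'\eta\ell$ for an absolute constant $C'$.

Fix $\mu>0$ with $1+\mu<\sqrt c$. Since $y^2\ge\frac14$,
\[
(1+\mu s)\langle y^2\rangle+\frac{\mu\ell}8\le\langle(1+\mu\rho)y^2\rangle\le(1+\mu t)\langle y^2\rangle-\frac{\mu\ell}8 .
\]
If $(1+\mu)C'\eta\le\mu/8$, it follows that for all $s<t$,
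\begin{equation}\label{eq:zygmund}
(1+\mu s)y(s)y(t)\le\langle(1+\mu\rho)y^2\rangle\le(1+\mu t)y(s)y(t).
\end{equation}
Define $w=y/2$, $z(\rho)=\sqrt c\,(1+\mu\rho)y(\rho)$ and $\tilde v(\rho)=\int_0^\rho zw$. For small $\eta$, the function $z$ takes values in $[1,c]$. By \eqref{eq:zygmund}, the restrictions of $(w,\tilde v,z)$ to any finite grid satisfy \eqref{eq:afriat}. Every finite sample of $w$ is thus attainable. Since $w$ takes values in $[\frac14,\frac34]$ and has infinite positive variation, the claim follows.
\end{proof}

\end{document}
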